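\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\K{\mathbb{K}}
\def\E{\mathbb{E}}
\def\e{\mathrm{e}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cH{\mathcal{H}}
\def\sn{\mbox{$|\!|\!|$}}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\T}{\mathrm{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Algebraic Degree of the Anisotropic Norm and Lower Bounds for Its Bounded Real Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convex Anisotropic Norm Bounded Real Lemma tests a system of order $n$ with about $n^2/2$ decision variables. This paper examines how far such a test can be simplified if it is to be exact. For a generic stable system of order $n\geqslant2$, the squared $a$-anisotropic norm is shown to be an algebraic function of $\e^{2a}$ with full symmetric Galois group. Its degree $\delta\geqslant(n+1)2^{n-1}$ is found for all input and output dimensions. Hence, for a generic rational system and any rational $a>0$, the norm cannot be obtained from the data and $\e^{2a}$ by finitely many arithmetic operations, radicals and eigenvalue problems of order less than $\delta$. An exact convex test of size $s$ with $v$ auxiliary variables, whose coefficients are obtained in this way, must satisfy $s^{v+1}\geqslant\delta$. Polynomial size therefore requires $\Omega(n/\log n)$ variables. For a fixed number of inputs this is sharp up to the logarithm: there is an exact test with $O(n)$ variables, posed at $O(n)$ frequencies which depend on the system and on $a$.
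\end{abstract}

\section{Introduction}

The $a$-anisotropic norm of a linear discrete time invariant system is its largest power gain over stationary disturbances whose mean anisotropy, an entropy measure of the distance from white noise, is at most $a$ \cite{VKS,DVKS}. As $a$ runs from $0$ to $+\infty$, it passes from the scaled $\cH_2$ norm to the $\cH_\infty$ norm. The theory built on this norm is surveyed in \cite{survey}.

Both limiting norms reduce to linear algebra. The $\cH_2$ norm is read off a Lyapunov equation. A bound on the $\cH_\infty$ norm is checked by one eigenvalue problem \cite{BBK}, and the norm itself is a root of a polynomial of low degree, a fact used for its exact computation (see e.g.\ \cite{QRY}).

Nothing so simple is available for $0<a<+\infty$. The method of \cite{VKS} solves a Riccati equation, a Lyapunov equation and a determinant equation which are coupled to each other. The bounded real lemma of \cite{KMT} searches over a parameter of a Riccati equation. Tchaikovsky, Kurdyukov and Timin \cite{TKT} replaced this search by a convex program, at the price of an unknown Lyapunov matrix. This raises two questions. Can the equations be decoupled? Can the Lyapunov matrix be traded for a few scalar variables?

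We answer both by computing the degree and the Galois group of the anisotropic norm of a generic system of order $n\geqslant2$. The degree is exponential in $n$ and the group is the full symmetric group. In the algebraic model of Subsection~\ref{s:lower}, this rules out decoupling, and forces an exact test with a bounded number of variables to have exponential size.

The closest earlier results are the following. Spectral factorization of order $n$ has algebraic degree $2^n$; see \cite{AHKY}. That degree alone is no obstacle, since the factor is found from the roots of one polynomial of degree $2n$. It is the Galois group which separates the anisotropic norm from such problems. The degree of a generic semidefinite program is computed in \cite{NRS}, but gives no lower bound for a structured program such as that of \cite{TKT}. Galois groups were used as obstructions in optimization by Bajaj \cite{Bajaj}, and algebraic degrees were used to bound the size of semidefinite representations by Fawzi and Safey El Din \cite{FS}. We identify the group by the scheme of Harris \cite{Harris}, which combines double transitivity with a transposition. To our knowledge, neither the degree of the anisotropic norm nor a lower bound for its bounded real lemma has been obtained before.

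Section~\ref{s:basic} recalls the required facts on the norm. Subsection~\ref{s:main} contains the main result, Subsection~\ref{s:lower} the lower bounds, and Subsection~\ref{s:upper} a test which nearly attains them. Subsection~\ref{s:limit} treats the limiting cases. Section~\ref{s:table} evaluates the bounds in the dimensions of the benchmark in \cite{TKT}, and Section~\ref{s:concl} concludes.

\subsection{Notation}

The transpose and the Hermitian conjugate of a matrix $X$ are $X^\T$ and $X^*$, and $X\succ0$ means positive definiteness. For an $(m\times m)$-matrix function $H$ on the unit circle,
$$
\langle H\rangle:=\frac1{2\pi m}\int_{-\pi}^{\pi}\tr H(\e^{i\omega})\,d\omega .
$$
For polynomials $h,q$ we write
$$
[q]:=q(z)q(1/z),\qquad \{h,q\}:=h(z)q(1/z)+h(1/z)q(z).
$$
By $\cL$ we denote the $(n+1)$-dimensional space of complex Laurent polynomials $P(z)=P(1/z)$ of degree at most $n$. Its elements are also the polynomials of degree at most $n$ in $c:=z+1/z$. The symmetric and alternating groups are $\mathfrak S_\delta$ and $\mathfrak A_\delta$, and $\overline{\K}$ is the algebraic closure of a field $\K$. A property holds for \emph{generic} parameters if it holds outside a proper algebraic subset.

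\section{Basic facts on the anisotropic norm}\label{s:basic}

Let $F(z)=C(zI_n-A)^{-1}B+D$ be a real system with $m$ inputs and $p$ outputs. It is assumed to be stable, that is, the eigenvalues of $A$ lie in the open unit disc. On the unit circle put $\Lambda:=F^*F$. The mean anisotropy of a Gaussian input with spectral density $S$ and the $a$-anisotropic norm of $F$ are given by
$$
\overline{\mathbf A}(S)=-\frac1{4\pi}\int_{-\pi}^{\pi}\ln\det\frac{S}{\langle S\rangle}\,d\omega,
\qquad
\sn F\sn_a^2=\sup_{\overline{\mathbf A}(S)\leqslant a}\frac{\langle\Lambda S\rangle}{\langle S\rangle}.
$$
The system is \emph{nonround} if $\Lambda$ is not a constant multiple of $I_m$. For $\eta>\|F\|_\infty^2$ define
$$
M(\eta):=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\ln\det(\eta I_m-\Lambda)\,d\omega\Big)
$$
and
\begin{equation}\label{e:phi}
\tau:=\frac{d\ln M}{d\eta},\qquad
\varphi:=M\Big(\frac{\tau}{m}\Big)^m,\qquad
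g:=\eta-\frac m\tau .
\end{equation}
Note that $\tau=m\langle(\eta I_m-\Lambda)^{-1}\rangle$. We use the standard parametric formula for the norm, which is usually written with the parameter $1/\eta$.

\begin{lemma}[\cite{VKS,DVKS}]\label{l:param}
Let $F$ be nonround and $a>0$. The equation $\varphi(\eta)=\e^{2a}$ has a unique solution $\eta_*>\|F\|_\infty^2$, and $\sn F\sn_a^2=g(\eta_*)$.
\end{lemma}

In \cite[Theorem 2]{TKT} the squared norm is computed by minimizing $\widehat\gamma$ over $\eta>\widehat\gamma$ and $\Phi=\Phi^\T\succ0$ subject to
\begin{gather}
\e^{2a/m}(\eta-\widehat\gamma)<\big(\det(\eta I_m-B^\T\Phi B-D^\T D)\big)^{1/m},\label{e:T1}\\
\begin{bmatrix}
A^\T\Phi A-\Phi+C^\T C& A^\T\Phi B+C^\T D\\
B^\T\Phi A+D^\T C& B^\T\Phi B+D^\T D-\eta I_m
\end{bmatrix}\prec0.\label{e:T2}
\end{gather}

\section{Algebraic degree and exact tests}

\subsection{Main result: the degree and the Galois group}\label{s:main}

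\begin{theorem}\label{t:main}
Let $n\geqslant2$ and $m,p\geqslant1$, and put
\begin{equation}\label{e:delta}
\delta:=2^{n-1}\times
\begin{cases}
n+1,& m=1,\\
m(mn+2m-2),& 2\leqslant m\leqslant p,\\
mp(n+2),& p<m.
\end{cases}
\end{equation}
There is a nonzero polynomial with rational coefficients in the entries of $A,B,C,D$ such that the following holds for every stable system at which it does not vanish. As a function of $t=\e^{2a}>1$, the squared norm $\sn F\sn_a^2$ is algebraic of degree exactly $\delta$, and the Galois group of its minimal polynomial over $\C(t)$ is $\mathfrak S_\delta$.
\end{theorem}

\begin{remark}
From now on, a generic system is one described in the theorem. The exceptional set does not depend on $a$. In all cases $\delta\geqslant(n+1)2^{n-1}$, so that $\delta\geqslant6$ and $\delta>2n$.
\end{remark}

The proof continues the functions (\ref{e:phi}) to a compact Riemann surface and studies $\varphi$ as a branched covering. It rests on four lemmas.

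Put $r:=\min(m,p)$, $k:=m-r$ and $\chi(z):=\det(zI_n-A)$. Every minor of $F$ is a polynomial of degree at most $n$ divided by $\chi$. The Cauchy--Binet formula therefore gives
\begin{equation}\label{e:N}
[\chi]\det\big(\eta I_m-F(1/z)^\T F(z)\big)=\eta^kN(\eta),\qquad
N(\eta)=\sum_{j=0}^r\eta^jN_j,
\end{equation}
with $N_j\in\cL$ and $N_r=[\chi]$. Let $\cN$ be the space of all polynomials of degree at most $r$ in $\eta$ with coefficients in $\cL$.

\begin{lemma}\label{l:dense}
The scalar multiples of the polynomials $N$ which arise from stable systems are Zariski dense in $\cN$.
\end{lemma}
\begin{proof}
Appending zero inputs or outputs does not change $N$, so we may assume $m=p=r$. Fix a real monic stable $\chi$ and a controllable single-input pair $(A,b)$ with this characteristic polynomial, and let $B=[b\ \cdots\ b]$. Consider the map $(C,D)\mapsto N$ at $C=0$, $D=\mathrm{diag}(d_i)$, where the $d_i$ are positive and distinct. The variations of the diagonal entries of $F$ are $h_i/\chi$, where $h_1,\dots,h_r$ are arbitrary real polynomials of degree at most $n$. The variation of $N$ is
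$$
-\sum_{i=1}^r d_i\{h_i,\chi\}\prod_{j\ne i}(\eta-d_j^2).
$$
If $\{h,\chi\}=0$, then the real stable function $h/\chi$ has zero real part on the circle, so $h=0$. Hence $h\mapsto\{h,\chi\}$ is onto the real elements of $\cL$. The $r$ products above form a basis of the polynomials of degree less than $r$. Thus $(N_0,\dots,N_{r-1})$ fills a real open set for every such $\chi$. Finally, by the Fej\'er--Riesz theorem, the positive multiples of the $[\chi]$ fill the open set of real elements of $\cL$ which are positive on the circle.
\end{proof}

For $N\in\cN$, regard $N(\eta)$ as a polynomial in $c$. Let $u(\eta)$ be its coefficient at $c^n$, let $N_\pm(\eta)$ be its values at $c=\pm2$, and let $\Delta(\eta)$ be its discriminant. A generic $N$ has the following properties.
\begin{itemize}
\item[(G1)] $N$ is irreducible as a polynomial in $(\eta,c)$.
\item[(G2)] The degrees of $u,N_+,N_-,\Delta$ are $r,r,r,2r(n-1)$, and all roots of $\eta\, uN_+N_-\Delta$ are simple.
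\item[(G3)] $N_r=\sigma[\chi]$ with $\chi=\prod_{j=1}^n(z-\lambda_j)$, and the $2^n$ numbers $\sigma\prod_{j\in J}\lambda_j^2$, $J\subset\{1,\dots,n\}$, are distinct.
\end{itemize}
To see (G2), note that the leading coefficient, the two values and the discriminant define a reduced hypersurface in the projective space of $\cL$. By Kleiman's transversality theorem \cite{Kleiman}, a generic $GL(\cL)$-translate of the curve $\eta\mapsto N(\eta)$ meets it transversally at smooth points. It also misses the hypersurface at $\eta=0$ and $\eta=\infty$.

Let $\Sigma$ be the smooth compact model of the curve of triples $(\eta,\mu,q)$ satisfying
\begin{equation}\label{e:curve}
N(\eta)=\mu[q],\qquad q\ \text{monic of degree }n.
\end{equation}
On $\Sigma$ put $M:=\eta^k\mu$, and define $\tau,\varphi,g$ by (\ref{e:phi}). Suppose $N$ comes from a system and $\eta>\|F\|_\infty^2$. Then $q$ can be chosen stable, and Jensen's formula shows that on this branch we recover the functions of Section~\ref{s:basic}. Multiplying $N$ by a nonzero scalar multiplies $\varphi$ by the same scalar and leaves $g$ unchanged.

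\begin{lemma}\label{l:degree}
Under (G1)--(G3), the surface $\Sigma$ is connected, $\varphi$ has degree $\delta$, and
$$
\C(\Sigma)=\C(\varphi,\eta)=\C(\varphi,g).
$$
The $2^n$ points over $\eta=\infty$ are critical points of $\varphi$, with the values listed in (G3).
\end{lemma}
\begin{proof}
Away from the roots of $uN_+N_-\Delta$, the Laurent polynomial $N(\eta)$ has $2n$ distinct roots $\zeta_1^{\pm1},\dots,\zeta_n^{\pm1}$. A solution of (\ref{e:curve}) is a choice of one root of $q$ from each pair, and then
\begin{equation}\label{e:mu}
\mu=u(\eta)/q(0).
\end{equation}
So $\eta$ has degree $2^n$ on $\Sigma$. A loop around a root of $N_+$ exchanges the two roots of one pair and fixes the others. By (G1), monodromy permutes the pairs transitively. Hence every single pair can be exchanged, and $\Sigma$ is connected.

We count the poles of $\varphi$. There is none at a point where $\eta$ is a local coordinate and $M$ is finite and nonzero. The remaining points are of the following kinds.

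\smallskip
(a) \emph{Ramification points of $\eta$.} Near a root $\eta_0$ of $N_\pm$ we have $\zeta_1=\pm1+b\sqrt{\eta-\eta_0}+\cdots$ with $b\ne0$. This gives $2^{n-1}$ simple ramification points over $\eta_0$. Near a root $\eta_0$ of $\Delta$ we have $\zeta_{1,2}=\zeta_0\pm b\sqrt{\eta-\eta_0}+\cdots$ with $b\neq0$. The choices $(\zeta_1,\zeta_2)$ and $(1/\zeta_1,1/\zeta_2)$ are unramified, while $(\zeta_1,1/\zeta_2)$ and $(1/\zeta_1,\zeta_2)$ are interchanged. This gives $2^{n-2}$ simple ramification points. Their total number is
$$
2r\cdot2^{n-1}+2r(n-1)2^{n-2}=r(n+1)2^{n-1}.
$$
By (\ref{e:mu}), at each of them $M$ is finite and nonzero, and $\ln M$ has a nonzero term in $\sqrt{\eta-\eta_0}$. So $\tau$ has a simple pole, and $\varphi$ has a pole of order $m$.

\smallskip
(b) \emph{Zeros of $\mu$.} At a root of $u$, one root $\zeta_1$ has a simple zero. If $q$ contains $\zeta_1$, then $\mu$ is finite and nonzero. If $q$ contains $1/\zeta_1$, then $\mu$ has a double zero, $\tau$ has a simple pole, and $\varphi$ has order $2-m$. There are $r2^{n-1}$ points of the latter type.

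\smallskip
(c) \emph{Points over $\eta=0$, if $k>0$.} At each of these $2^n$ points, $\varphi$ has a pole of order $m-k=r$.

\smallskip
(d) \emph{Points over $\eta=\infty$.} Here $1/\eta$ is a local coordinate, and
$$
\ln(M/\eta^m)=\ln\mu_\infty-b_1\eta^{-1}-\tfrac12b_2\eta^{-2}+\cdots,
$$
where $N_r=\mu_\infty[q]$. Since $[z-\lambda]=\lambda^2[z-1/\lambda]$, the values of $\mu_\infty$ are those in (G3). Substitution in (\ref{e:phi}) gives
\begin{equation}\label{e:inf}
\ln\varphi=\ln\mu_\infty+\tfrac12\big(b_2-b_1^2/m\big)\eta^{-2}+O(\eta^{-3}).
\end{equation}
So these points are critical points of $\varphi$ and are not poles.

\smallskip
The degree of $\varphi$ is thus $r2^{n-1}\big(m(n+1)+\max(m-2,0)\big)$, plus $r2^n$ if $k>0$. This equals (\ref{e:delta}).

By (d), $\varphi$ separates the points of an unramified fibre of $\eta$, so $\C(\Sigma)=\C(\varphi,\eta)$. From (\ref{e:phi}),
$$
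dg=d\eta+\frac{m\,d\tau}{\tau^2}=\frac1\tau\,\frac{d\varphi}{\varphi}.
$$
The field $\C(\varphi,g)$ contains $dg/d\varphi$. Hence it contains $\tau$, and also $\eta=g+m/\tau$.
\end{proof}

We next need a formula for $\tau$. Call a monic $q$ of degree $n$ \emph{regular} if it is coprime to $z^nq(1/z)$. For such $q$, the map $h\mapsto\{h,q\}$ is a bijection from the polynomials of degree at most $n$ onto $\cL$. Indeed, $\{h,q\}=0$ forces $q$ to divide $h$, and then $h=0$. Define a linear functional $\ell_q$ on $\cL$ by
$$
\ell_q(\{h,q\})=2h_n,
$$
where $h_n$ is the coefficient of $z^n$ in $h$. It depends rationally on $q$, and $\ell_q([q])=1$. Where $q$ is regular and $\mu\ne0$, equation (\ref{e:curve}) determines $(\mu,q)$ locally as a holomorphic function of $(N,\eta)$. Differentiating it in $\eta$ gives
\begin{equation}\label{e:tau}
\tau=\frac k\eta+\frac{\ell_q(N'(\eta))}{\mu}.
\end{equation}
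If $q$ is real and stable, the mean of $h/q$ over the circle is $h_n$, so
\begin{equation}\label{e:ell}
\ell_q(P)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{P(\e^{i\omega})}{|q(\e^{i\omega})|^2}\,d\omega.
\end{equation}

\begin{lemma}\label{l:transp}
For generic $N$, the monodromy group of $\varphi$ contains a transposition.
\end{lemma}
\begin{proof}
Scale $N$ so that $N_r=[\chi]$, and take $\chi,N_0,\dots,N_{r-1}$ as parameters. Exactly one point over $\eta=\infty$ has $\varphi=1$, namely that with $q=\chi$. At this point $b_1,b_2$ are rational in the parameters, and for a stable system $b_j=m\langle\Lambda^j\rangle$. For a nonround system $b_2>b_1^2/m$. By (\ref{e:inf}), this point is therefore generically a simple critical point. It suffices to show that generically there is no other critical point with $\varphi=1$.

Suppose the contrary. On an open set of parameters we can then choose such a point $x$ holomorphically, with finite coordinate $\eta_x$. It is not of kind (a) or (c).

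Assume that $x$ is of kind (b), which requires $m=2$. Let $\widetilde\mu$ be the value of $\mu$ for the opposite choice of all roots. By (\ref{e:mu}), $\mu\widetilde\mu=u^2$, and hence $\varphi(x)=\eta_x^k\,u'(\eta_x)^2/\widetilde\mu$. Adding $\varepsilon N(\eta_x)$ to $N_0$ preserves $u$ and multiplies $\widetilde\mu$ by $1+\varepsilon$. This contradicts $\varphi(x)\equiv1$.

Otherwise $\mu\ne0$ and $q$ is regular at $x$. Since $\varphi(x)\equiv1$ and $\partial\varphi/\partial\eta=0$ at $x$, all derivatives of $\varphi$ with respect to the parameters, at fixed $\eta=\eta_x$, vanish. A variation $(\eta-\eta_x)P$ of $N$ preserves $\mu$ and $q$ at $\eta_x$, and changes $\tau$ by $\ell_q(P)/\mu$. As $\tau\neq0$, we get $\ell_q(P)=0$ for every admissible $P$.

For $r\geqslant2$ we can take $P=[q]$, a contradiction. For $r=1$ we can take $P=\{h,\chi\}$ with $\deg h<n$. These $P$ form the kernel of $\ell_\chi$, so $\ell_q$ is a nonzero multiple of $\ell_\chi$. It follows that $\ell_\chi(\{h,q-\chi\})=0$ whenever $\deg h<n$. The bilinear form $\ell_\chi(\{\cdot,\cdot\})$ on polynomials of degree less than $n$ is nondegenerate for generic $\chi$, because by (\ref{e:ell}) it is positive definite for real stable $\chi$. Thus $q=\chi$. Then $N_0$ is proportional to $N_1$, contrary to (G1).
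\end{proof}

Now let $N$ vary as well. The solutions $(N,\eta,\mu,q)$ of (\ref{e:curve}) form an irreducible variety $X$, since the equation determines $N_0$. Let $\Gamma\subset\mathfrak S_\delta$ be the monodromy group of the generically finite map $(N,\varphi)\colon X\dashrightarrow\cN\times\C$.

\begin{lemma}\label{l:double}
The group $\Gamma$ is doubly transitive.
\end{lemma}
\begin{proof}
Consider the triples $(N,x_1,x_2)$ with $x_i=(\eta_i,\mu_i,q_i)$, $x_1\ne x_2$ and $\varphi(x_1)=\varphi(x_2)$. We must show that only one irreducible component of this variety dominates $\cN\times\C$. At a generic point of such a component, each $(N,x_i)$ is generic in $X$, so $q_i$ is regular and $\eta_i\mu_i\ne0$. Moreover, Lemma~\ref{l:degree} gives
\begin{equation}\label{e:sep}
\rho:=\eta_1-\eta_2\ne0,\qquad g(x_1)\ne g(x_2).
\end{equation}
Interpolation yields
$$
N(\eta)=\frac{\eta-\eta_2}{\rho}\mu_1[q_1]-\frac{\eta-\eta_1}{\rho}\mu_2[q_2]+(\eta-\eta_1)(\eta-\eta_2)R(\eta),
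$$
where $R$ has degree at most $r-2$ and coefficients in $\cL$ ($R=0$ if $r=1$). Thus $\xi:=(\eta_1,\eta_2,q_1,q_2)$ and $(\mu_1,\mu_2,R)$ are $\dim\cN+2$ free coordinates, and the component is a hypersurface in them.

Put
$$
\alpha:=\ell_{q_1}([q_2]),\quad \beta:=\ell_{q_2}([q_1]),\quad
a_1:=1+k\rho/\eta_1,\quad a_2:=1-k\rho/\eta_2.
$$
By (\ref{e:tau}), the quantities $T_i:=\rho\mu_i\tau(x_i)$ are the linear forms
$$
T_1=a_1\mu_1-\alpha\mu_2+\rho^2\ell_{q_1}(R(\eta_1)),\qquad
T_2=\beta\mu_1-a_2\mu_2-\rho^2\ell_{q_2}(R(\eta_2)).
$$
The equation $\varphi(x_1)=\varphi(x_2)$ becomes
\begin{equation}\label{e:form}
\eta_2^k\mu_1^{m-1}T_2^m-\eta_1^k\mu_2^{m-1}T_1^m=0.
\end{equation}
Its left-hand side is a form of degree $2m-1$ in $(\mu_1,\mu_2,R)$ over the field $\C(\xi)$.

We claim that this form is irreducible over $\C(\xi)$. It suffices to prove this for its restriction to $R=0$, $\mu_2=1$, $\mu_1=y$, which is the polynomial
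\begin{equation}\label{e:uni}
\eta_2^ky^{m-1}(\beta y-a_2)^m-\eta_1^k(a_1y-\alpha)^m
\end{equation}
of the same degree. Use the valuation of $\C(\xi)$ given by the order of vanishing along the hyperplane $q_2(1)=0$. Let $q_1,q_2$ be real and stable, and let one root $\zeta$ of $q_2$ tend to $1$ while the others stay fixed. By (\ref{e:ell}), $(1-\zeta)\beta$ has a finite positive limit. The limit of $\alpha=\|q_2/q_1\|_2^2$ is finite and exceeds $1$. The limit points are Zariski dense in the hyperplane. Hence $\beta$ has valuation $-1$, while $\alpha$, $\alpha-1$, $a_i$ and $\eta_i$ have valuation $0$.

Consequently, the constant term of (\ref{e:uni}) has valuation $0$, and the leading coefficient has valuation $-m$. The coefficient of $y^j$ has valuation at least
$$
\min(0,\,m-1-j)\geqslant-\frac{jm}{2m-1}.
$$
The Newton polygon is a single segment. Since $m$ and $2m-1$ are coprime, (\ref{e:uni}) is irreducible, which proves the claim.

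So exactly one component of the hypersurface (\ref{e:form}) dominates the $\xi$-space. Any other component lies over a hypersurface of the $\xi$-space on which (\ref{e:uni}) vanishes identically in $y$. For $m\geqslant2$ this forces $\alpha=\beta=0$ and then $a_1=0$. These conditions have codimension at least two, because $\alpha$ depends only on $q_1,q_2$ and $a_1$ only on $\eta_1,\eta_2$.

For $m=1$ we have $k=0$ and $R=0$, and identical vanishing means $\alpha=\beta=1$. Then $\varphi(x_1)=\varphi(x_2)=(\mu_1-\mu_2)/\rho$. Since $g=\eta-\mu/\varphi$ in this case, $g(x_1)=g(x_2)$, which is excluded by (\ref{e:sep}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $K$ be the field of rational functions on $\cN$. Then $\Gamma$ is the Galois group of the covering over $K(t)$. For generic $N$, the monodromy group of $\varphi$ on $\Sigma$ is the Galois group of the same covering over $\overline K(t)$, and hence is normal in $\Gamma$. It contains one transposition by Lemma~\ref{l:transp}, and therefore all of them by Lemma~\ref{l:double}. So it equals $\mathfrak S_\delta$. By Lemma~\ref{l:degree}, the minimal polynomial of $g$ over $\C(\varphi)$ has degree $\delta$ and this Galois group.

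These conclusions and (G1)--(G3) hold outside a proper subvariety of $\cN$. They are invariant under scaling of $N$ and under automorphisms of $\C$. Intersecting the subvariety with all its images under these operations, we may take it to be a cone defined over $\Q$. By Lemma~\ref{l:dense}, one of its equations pulls back under (\ref{e:N}) to a nonzero polynomial in $A,B,C,D$. A stable system at which this polynomial does not vanish is nonround by (G1). Lemma~\ref{l:param} then identifies $\sn F\sn_a^2$ with a branch of $g$ as a function of $\varphi=t$.
\end{proof}

\subsection{Lower bounds for exact tests}\label{s:lower}

A lower bound has to restrict how the coefficients of a test are produced, since otherwise $\widehat\gamma>\sn F\sn_a^2$ would itself be a test. We allow them to depend arbitrarily either on the system or on $a$. Let $n\geqslant2$, let $F$ be generic, let $t=\e^{2a}>1$, and let $\vartheta$ be the tuple of entries of $A,B,C,D$. Let $\K\subset\C$ be a field of freely available constants which satisfies one of two conditions:
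\begin{itemize}
\item[(I)] $\K$ contains $\vartheta$, and $t$ is transcendental over $\K$;
\item[(II)] $\K$ contains $t$, the number $t$ is transcendental over $\Q$, and $\vartheta$ is algebraically independent over $\K$.
\end{itemize}
By Lindemann's theorem, (I) holds with $\K=\overline\Q$ for \emph{every} generic system with rational entries and \emph{every} rational $a>0$. More generally, given any countable set of constants precomputed from the system, (I) holds for all but countably many $a$. Given any countable set of constants precomputed from a rational $a>0$, (II) holds for almost all systems.

Call a number \emph{accessible} if it lies in a field obtained from $\K(t,\vartheta)$ in finitely many steps. Each step adjoins all roots of a polynomial over the current field, which either has degree less than $\delta$ or has the form $x^j-b$. The number of steps is not limited. One may thus form $\e^{2a/m}$, solve Lyapunov equations, and solve eigenvalue problems of any order less than $\delta$. One may also compute stabilizing solutions of Riccati equations of order $n$, which come from eigenvalue problems of order $2n$. Each result may enter the coefficients of the next problem.

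An \emph{exact test with $v$ auxiliary variables} is a system of constraints on $x=(\widehat\gamma,y)\in\R\times\R^v$ under which $\inf\widehat\gamma=\sn F\sn_a^2$. It is a \emph{convex test} if it has the form
\begin{equation}\label{e:test}
L(x)\succ0,\qquad l_i(x)<(\det M_i(x))^{1/m_i},\quad i=1,\dots,I.
\end{equation}
Here $I\geqslant0$, the $l_i$ are real affine functions, $L$ and $M_i$ are affine real symmetric matrices of orders $m_0$ and $m_i$, and $L\succ0$ is assumed to imply $M_i\succ0$ and $l_i>0$. The \emph{size} of the test is $s:=m_0+\dots+m_I$. The program (\ref{e:T1}), (\ref{e:T2}) has this form, with accessible coefficients, $s=2n+2m+1$ and $v=\frac12n(n+1)+1$.

\begin{theorem}\label{t:lower}
Let $n\geqslant2$, let $F$ be generic, and let (I) or (II) hold. Then:
\begin{enumerate}
\item[(i)] the number $\sn F\sn_a$ is not accessible;
\item[(ii)] every exact convex test with accessible coefficients satisfies
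$$
s^{v+1}\geqslant\delta;
$$
\item[(iii)] every exact test given by a finite Boolean combination of polynomial equations and inequalities of degree at most $d\geqslant2$, with accessible real coefficients, satisfies $d^{\kappa(v+1)}\geqslant\delta$. Here $\kappa$ is an absolute constant, and the number of constraints is arbitrary.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), the coupled equations of \cite{VKS} cannot be replaced by a finite cascade of uncoupled Riccati and Lyapunov equations of order $n$. By (ii), a convex test which keeps only $\eta$ and $\widehat\gamma$ has size greater than $2^{n/2}$, and a test of size polynomial in $n$ has $\Omega(n/\log n)$ variables. By (iii), constraints of bounded degree require $\Omega(n)$ variables, even if convexity is given up.
\end{remark}

\begin{lemma}\label{l:field}
Under the assumptions of Theorem~\ref{t:lower}, $\sn F\sn_a^2$ is not a root of any nonzero polynomial of degree less than $\delta$ with accessible coefficients.
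\end{lemma}
\begin{proof}
The curve (\ref{e:curve}) and the functions $\varphi,g$ are defined over $\Q(\vartheta)$, and hence so is the minimal polynomial in Theorem~\ref{t:main}. In case (I), its Galois group over $\K(t)$ is therefore $\mathfrak S_\delta$.

In case (II), its group over $\Q(t,\vartheta)$ is $\mathfrak S_\delta$ for the same reason, and its group over $\overline{\Q(t)}(\vartheta)$ is a normal subgroup. Suppose this subgroup were trivial. Then the splitting field would lie in a field generated by $\vartheta$ and functions algebraic over $\Q(t)$. All finite branch values of $\varphi$ would be algebraic numbers. But the transcendental number $(\det A)^2$ is a branch value by Lemma~\ref{l:degree}. Since $\delta\geqslant6$, the subgroup contains $\mathfrak A_\delta$. It does not change when $\overline{\Q(t)}$ is enlarged to $\overline\K$, because $\vartheta$ is algebraically independent over $\K$.

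In both cases, the group over $\K(t,\vartheta)$ contains $\mathfrak A_\delta$. An adjunction step replaces the group by a normal subgroup whose quotient is solvable or has order at most $(\delta-1)!<\delta!/2$. This subgroup cannot be trivial, so it again contains $\mathfrak A_\delta$. The polynomial thus stays irreducible after any number of steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Assertion (i) is immediate from Lemma~\ref{l:field}. For the other two, let $\E\subset\R$ be the countable field generated by the coefficients of the test.

(ii) Let $\Omega$ be the feasible set of (\ref{e:test}). Suppose $L$ is constant along a line which meets $\Omega$. Then $M_i\succ0$ and $l_i>0$ on the whole line, so these are constant along it too. The line lies in $\Omega$, and $\widehat\gamma$, being bounded below, is constant on it. One of the auxiliary variables can then be set to zero. We may therefore assume that the linear part of $L$ is injective.

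The polynomial
$$
f:=\det L\,\prod_{i=1}^I\big(\det M_i-l_i^{m_i}\big)
$$
has degree at most $s$, is positive on $\Omega$, and vanishes on its boundary. The function $(G^j-l^j)^{1/j}$ is concave for $0\leqslant l\leqslant G$ and increasing in $G$, and $(\det M_i)^{1/m_i}$ is concave. So each factor of $f$ is log-concave on $\Omega$. The first factor makes the Hessian of $-\ln f$ positive definite.

On $\Omega$ the function $\tr L$ grows at least linearly with $|x|$. Hence $\tr L-\ln f$ has compact sublevel sets. For $\varepsilon>0$, the function $\widehat\gamma/\varepsilon+\tr L-\ln f$ thus has a unique minimizer $x(\varepsilon)$ in $\Omega$. It is analytic in $\varepsilon$, and $\widehat\gamma(\varepsilon)\to\sn F\sn_a^2$ as $\varepsilon\to0$. The minimizer is a nonsingular solution of the $v+1$ equations
$$
\nabla f=f\,\nabla(\widehat\gamma/\varepsilon+\tr L)
$$
of degree at most $s$ over $\E(\varepsilon)$. By B\'ezout's theorem there are at most $s^{v+1}$ nonsingular complex solutions, and conjugation over $\E(\varepsilon)$ permutes them.

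So for every $\varepsilon>0$ transcendental over $\E$ there is a nonzero $P\in\E[\varepsilon,\widehat\gamma]$, of degree at most $s^{v+1}$ in $\widehat\gamma$, with $P(\varepsilon,\widehat\gamma(\varepsilon))=0$. One polynomial serves uncountably many $\varepsilon$, and hence all $\varepsilon>0$ by analyticity. Divide it by the largest possible power of $\varepsilon$ and let $\varepsilon\to0$. This gives a nonzero polynomial over $\E$ of degree at most $s^{v+1}$ which vanishes at $\sn F\sn_a^2$. Now apply Lemma~\ref{l:field}.

(iii) We use quantifier elimination \cite[Theorem 14.16]{BPR}. The projection of the feasible set to the $\widehat\gamma$-axis is described by sign conditions on polynomials over $\E$ of degree at most $d^{\kappa(v+1)}$, whatever the number of constraints. The infimum of the projection is a root of one of the nonzero polynomials among them, and Lemma~\ref{l:field} applies again.
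\end{proof}

\subsection{A convex test with a linear number of variables}\label{s:upper}

For fixed $m$, the next theorem shows that the above bounds on the number of variables are nearly attained. Put $\nu:=nm+\frac12m(m+1)$.

\begin{theorem}\label{t:upper}
Let $F$ be stable and nonround, and let $a>0$. There are at most $\nu$ points $z_j$ on the unit circle, with rational real and imaginary parts and depending on $F$ and $a$, with the following property. For $\gamma>0$, the inequality $\sn F\sn_a<\gamma$ holds if and only if there are $\eta>\gamma^2$, $Q_0=Q_0^\T\in\R^{m\times m}$ and $Q_1\in\R^{m\times n}$ such that
\begin{equation}\label{e:grid}
\e^{2a/m}(\eta-\gamma^2)<(\det Q_0)^{1/m},\qquad
\begin{bmatrix}\eta I_m-\Lambda(z_j)&Q(z_j)^*\\ Q(z_j)&Q_0\end{bmatrix}\succ0
\end{equation}
for all $j$, where $Q(z):=Q_0+Q_1(zI_n-A)^{-1}B$.
\end{theorem}

\begin{remark}
In real form, (\ref{e:grid}) is a convex test with accessible coefficients, $\nu+1$ auxiliary variables, blocks of order at most $4m$, and size at most $4m\nu+m+1$. Fix $m$. In the setting of Theorem~\ref{t:lower}, the least number of variables is then between $\Omega(n/\log n)$ and $O(n)$ for convex tests of polynomial size. By Sylvester's criterion, it is $\Theta(n)$ for tests of any fixed degree $d\geqslant4m$. The theorem asserts only the existence of the points $z_j$, whereas the program of \cite{TKT} is explicit.
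\end{remark}

\begin{proof}
Take $\eta_*$ from Lemma~\ref{l:param}, and put $V:=\eta_*I_m-\Lambda$, $h:=\sn F\sn_a^2$ and $\theta:=\eta_*-h$. The stabilizing solution of the bounded real Riccati equation gives a spectral factorization $V=G^*\Theta G$, where $G=I_m-K(zI_n-A)^{-1}B$ has a stable inverse and $\Theta\succ0$. By Jensen's formula, $\det\Theta=M(\eta_*)$. Lemma~\ref{l:param} therefore reads
\begin{equation}\label{e:theta}
\langle V^{-1}\rangle=1/\theta,\qquad (\det\Theta)^{1/m}=\e^{2a/m}\theta .
\end{equation}

Let $\Psi$ be the block column formed by $(zI_n-A)^{-1}B$ and $I_m$. Let $\mathcal V$ be the space of functions $\Psi^*W\Psi$ on the circle, with $W$ real symmetric. Such a function does not change when $[A\ B]^\T P[A\ B]-\mathrm{diag}(P,0)$ is added to $W$. A Lyapunov equation for $P$ removes the upper left block of $W$, so $\dim\mathcal V\leqslant\nu$.

Consider the convex cone generated by the functionals $H\mapsto w^*H(z)w$ on $\mathcal V$, where $w\in\C^m$ and $z$ is a rational point of the circle. Its dual cone consists of the functions in $\mathcal V$ which are everywhere positive semidefinite. The functional $H\mapsto\langle V^{-1}H\rangle$ is strictly positive on the nonzero elements of this dual cone. It therefore lies in the interior of the closure of the generated cone, and hence in the cone itself. By Carath\'eodory's theorem, it is a positive combination of at most $\nu$ generators. Let $z_j$ be the corresponding points.

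Suppose $\gamma^2>h$. Take $Q=\Theta G$ and any $\eta$ with $\max(\eta_*,\gamma^2)<\eta<\gamma^2+\theta$. Then $Q_0=\Theta$ and $Q^*Q_0^{-1}Q=V\prec\eta I_m-\Lambda$. Together with (\ref{e:theta}), this gives (\ref{e:grid}).

Conversely, suppose (\ref{e:grid}) holds. The function $H:=\eta I_m-\Lambda-Q^*Q_0^{-1}Q$ belongs to $\mathcal V$ and is positive definite at all $z_j$. Hence $\langle V^{-1}H\rangle\geqslant0$, and (\ref{e:theta}) yields
\begin{align*}
\frac{\eta-h}{\theta}=\langle V^{-1}(\eta I_m-\Lambda)\rangle
&\geqslant\frac1m\big\|Q_0^{-1/2}QG^{-1}\Theta^{-1/2}\big\|_2^2
\geqslant\frac1m\tr(Q_0\Theta^{-1})\\
&\geqslant\Big(\frac{\det Q_0}{\det\Theta}\Big)^{1/m}>\frac{\eta-\gamma^2}{\theta}.
\end{align*}
The second inequality keeps only the value at $z=\infty$ of a stable transfer function, and the third compares the arithmetic and geometric means. Thus $\gamma^2>h$.
\end{proof}

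The count $\nu$ is familiar from the duals of Kalman--Yakubovich--Popov programs \cite{VBWHR}, which retain a block of order $n+m$. That smooth positively curved convex sets have exact descriptions with small blocks is a general result of Scheiderer \cite{Sch}. Theorem~\ref{t:upper} bounds the block order and the number of variables together.

\subsection{Limiting cases}\label{s:limit}

The exponential degree disappears at both ends of the range of $a$. At $a=0$, the squared norm $\|F\|_2^2/m$ is a rational function of the data. It is the value of $g$ at the point over $\eta=\infty$ which supplied the transposition in Lemma~\ref{l:transp}.

As $a\to+\infty$, the squared norm tends to $\eta_\infty:=\|F\|_\infty^2$. The polynomial $N(\eta_\infty)$ is nonnegative for $-2\leqslant c\leqslant2$ and has a zero there, which is an endpoint or a multiple root. So $\eta_\infty$ is a root of $N_+$, $N_-$ or $\Delta$. For a generic system, its degree over $\Q(\vartheta)$ is at most $2r(n-1)<\delta$. Both limiting norms are therefore accessible, and have exact tests with $v=0$ and $s=1$.

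\section{The bounds in the benchmark dimensions}\label{s:table}

The experiments in \cite{TKT} use $p=2$, $m=3,4,5$ and $n\leqslant12$. In these dimensions (\ref{e:delta}) becomes $\delta=m(n+2)2^n$. Some values are listed in Table~\ref{tab}.

\begin{table}[ht]
\caption{Algebraic degrees of the squared norms of generic systems; $p=2$}\label{tab}
\begin{center}
\begin{tabular}{|c||c||r|r|r||c|}\hline
 & $\cH_2$ & \multicolumn{3}{c||}{Anisotropic} & $\cH_\infty$\\
$n$ & & $m=3$ & $m=4$ & $m=5$ & (at most)\\\hline
2 & 1 & 48 & 64 & 80 & 4\\
4 & 1 & 288 & 384 & 480 & 12\\
8 & 1 & 7680 & 10240 & 12800 & 28\\
12 & 1 & 172032 & 229376 & 286720 & 44\\\hline
\end{tabular}
\end{center}
\end{table}

For $n=12$ and $m=5$, the program (\ref{e:T1}), (\ref{e:T2}) has size $35$ and $79$ auxiliary variables. Under the assumptions of Theorem~\ref{t:lower}, an exact convex test with accessible coefficients needs size at least $536$ if it has one auxiliary variable, and at least $286720$ if it has none.

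\section{Conclusion}\label{s:concl}

We have found the algebraic degree of the anisotropic norm for generic systems of every order $n\geqslant2$ and all input and output dimensions, and shown that its Galois group is the full symmetric group. Unlike its two limits, the norm cannot in general be reduced to eigenvalue problems of subexponential order.

Among exact convex tests of polynomial size with accessible coefficients, the quadratic number of variables in the bounded real lemma of \cite{TKT} can be lowered to $O(n)$ for a fixed number of inputs, but not below order $n/\log n$. These bounds concern exact tests and do not restrict approximation to a given tolerance. It remains open whether the logarithmic gap can be closed.

\end{document}
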